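# MirrorFreeze: Random Parameter Freezing at the Optimal Rate for Convex Losses with Low-Complexity Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Pipeline-parallel training can shorten each step by skipping the gradients of randomly chosen parameters. Under smoothness alone, existing analyses charge a factor $1/p$ in steps for keeping a fraction $p$, which cancels the saving. We show that this charge can be avoided for $L$-smooth convex losses when the target update lies in a known set $K$. The charge applies to a complexity measure $\Gamma$ of $K$, and not to its radius $R$. With independent uniform masks and gradient variance $\sigma^2$, our optimizer, ***MirrorFreeze***, has error
$$O\Big(\frac{L(R^2+\Gamma^2/p^2)}{T^2}+\sigma\sqrt{\frac{R^2+\Gamma^2/p}{T}}\Big)$$
after $T$ steps. Every term is necessary in the worst case over such sets and block partitions. Without noise and with $\Gamma=o(pR)$, the error is $(1+o(1))LR^2/T^2$, the optimal full-gradient guarantee including its constant. This covers low-rank updates with small entries in wide layers. There, if the optimizer's own arithmetic is not charged, the whole per-step saving becomes a saving in time-to-accuracy. For sets with evenly spread entries, we also characterize when a vanishing keep ratio preserves the standard stochastic rate.

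## 1 Introduction

Large models are commonly split into pipeline stages, and the duration of a training step is the longest path through the resulting schedule. Part of this path is spent on weight gradients. *Parameter freezing* skips some of them and thereby shortens the step. TimelyFreeze (Cho et al., 2026) chooses freeze ratios with a linear program (LP) and selects the frozen parameters uniformly at random.

However, shorter steps help only if their number does not grow too much. Cho et al. estimate the ratio of time-to-accuracy (TTA) with and without freezing as $\kappa/\bar p_{\rm eff}$. Here $\kappa$ is the ratio of step times and $\bar p_{\rm eff}$ is the retained fraction of gradient energy. Let $P^{\min}$ and $P^{\max}$ be the step times under full freezing and no freezing. For a uniform keep ratio $p<1$, their formulas give
$$\bar p_{\rm eff}=p,\qquad \kappa\approx p+(1-p)P^{\min}/P^{\max}>p .$$
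The estimate therefore predicts that uniform freezing loses time. Yet their fine-tuning experiments freeze as much as about 70% of the parameters with little change in accuracy. This raises the question of when the factor $1/p$ is real.

In this paper, we study that question for smooth convex losses. Fine-tuning updates are often described by far fewer degrees of freedom than the model has (Aghajanyan et al., 2021; Hu et al., 2022), and we model this by a known set $K$ of candidate updates. Masking noise is large, but it is independent across parameters. It therefore correlates weakly with every update in a simple, evenly spread set. ***MirrorFreeze*** uses this to filter out the noise while keeping full acceleration.

Our contributions are the following.

- **Freezing without extra steps.** If $\Gamma=o(pR)$, uniform random freezing preserves the optimal noise-free guarantee with its leading constant, and the stochastic rate up to a constant (Theorem 3.3). No sparsity of the gradients or structure of the Hessian is assumed.
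- **Lower bounds.** The dependence on $R$, $\Gamma$ and $p$ is optimal among all randomized optimizers. For sets with evenly spread entries, a vanishing keep ratio preserves the stochastic rate exactly when the normalized Gaussian width vanishes (Section 4).
- **Time-to-accuracy.** For noise-free problems with low-rank, small-entry updates in wide layers, the TTA ratio between the *best* frozen and the *best* unfrozen optimizer tends to $\kappa$ (Corollary 3.4).

## 2 Preliminary and Related Work

### 2.1 Parameter Freezing

**Metric-Based Freezing.** AutoFreeze (Liu et al., 2021) and APF (Chen et al., 2023) freeze parameters whose recent updates appear stable.

**Random Freezing.** TimelyFreeze uses the split of the backward pass into activation and weight gradients (Qi et al., 2023), and skips part of the latter. Drop-Muon (Gruntkowska et al., 2025) samples layers and improves cost bounds when layers differ in smoothness. Both treat nonconvex losses and compare upper bounds. We assume convexity and compare optimal values.

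### 2.2 Baseline Optimizers

**Coordinate Methods.** Accelerated coordinate descent (Nesterov, 2012; Qu & Richtárik, 2016; Allen-Zhu et al., 2016) gives error $O(LR^2/(pT)^2)$ when only $L$-smoothness is known. Its usual gains come from smaller coordinate-wise smoothness constants.

**Directional Methods.** The closest earlier result is that of Dvurechensky et al. (2021). They combine a Euclidean step with an $\ell_1$-type mirror step to improve the dimension dependence for sparse solutions. We share that idea. Their measurements are derivatives along dense random directions, which freezing does not provide, and their bounds hold up to constants and logarithms. We treat coordinate masks and arbitrary sets, and obtain the sharp constant.

**Optimal Full-Gradient Methods.** The optimized gradient method (Drori & Teboulle, 2014; Kim & Fessler, 2016) has error $(1+o(1))LR^2/T^2$, and Drori (2017) proved it optimal. The mirror version of Park et al. (2023) takes a step along the full gradient, which is unavailable here. Our look-ahead step replaces it.

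**Online Learning Potentials.** Our potentials are adapted from exponential weights, Gaussian smoothing (Abernethy et al., 2014), and log-determinant regularization (Christiano, 2014).

### 2.3 Problem Setting

The parameters $x\in\mathbb R^N$ are measured from the pretrained weights. They are partitioned into *blocks*, the units of freezing, which may be single weights, tiles, or tensors.

**Assumption 2.1 (Loss and Candidate Set).** The loss $f$ is convex with an $L$-Lipschitz gradient. A compact set $K$ is known, and $\|u\|\le R$ for all $u\in K$.

The *error* of an output $x$ is $\mathbb E f(x)-\min_K f$. The output need not lie in $K$.

**Assumption 2.2 (Random Freezing).** A step at $x$ produces $M$ independent unbiased microbatch gradients $g_m$, each of variance at most $M\sigma^2$. A mask $\mathbb U_m$ keeps each block with probability $p$, independently across blocks and independently of the gradients and the past. The microbatches either share one mask or use independent masks. The optimizer receives the masks and
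$$\hat g=\frac1{pM}\sum_{m=1}^M \mathbb U_m\odot g_m .$$

Freezing a block means that its gradient is not computed. The optimizer may still move it.

We write $s_K(\theta)=\max_{u\in K}\langle\theta,u\rangle$. The *Gaussian width* is $\omega(K)=\mathbb E\,s_K(\zeta)$ with $\zeta\sim\mathcal N(0,I)$. For shared masks, $\mathrm{Err}_T(K,p)$ is the smallest worst-case error of a randomized $T$-step optimizer, over all losses and noise distributions allowed above.

## 3 Proposed Framework: MirrorFreeze

MirrorFreeze has three phases: it builds a potential for $K$, fixes the step sizes, and trains under random masks. Proofs are in the appendices.

### 3.1 Phase I: Potential Construction

**Definition 3.1 ($\Gamma$-Potential).** A differentiable convex function $U$ is a *$\Gamma$-potential* for $K$ if $U\ge s_K$, $U(0)\le\Gamma^2/2$, and
$$U(\theta+v)\le U(\theta)+\langle\nabla U(\theta),v\rangle+\tfrac12\|v\|^2$$
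for every $\theta$ and every $v$ supported on a single block.

Smoothness is required only one block at a time, which is why $\Gamma$ can be much smaller than $R$.

**Proposition 3.2 (Potentials).** Let $\beta>0$ bound the norm of every block of every $u\in K$. A $\Gamma$-potential exists in each case below.

| | Candidate set | $\Gamma^2$ |
|---|---|---|
| (a) | Any $K$ | $R^2$ |
| (b) | $K$ in a subspace whose projector satisfies $\lVert\Pi v\rVert^2\le\mu\lVert v\rVert^2$ for single-block $v$ | $\mu R^2$ |
| (c) | Finite $K$ | $2\beta^2\ln\lvert K\rvert$ |
| (d) | Any $K$ | $2\beta\,\omega(K)$ |
| (e) | $d_1\times d_2$ matrices of rank at most $k$, with single-entry blocks | $6k\beta^2(d_1+d_2)$ |

Moreover, the values $\Gamma^2$ add for products of sets on disjoint blocks, and the values $\Gamma$ add for Minkowski sums.

**Example.** For rank-$k$ updates of a $d\times d$ matrix with entries at most $\nu R/d$ in magnitude, (e) gives $\Gamma^2/R^2=12\nu^2k/d$. Allowing an additional unstructured residual of norm $r$ increases $\Gamma$ by at most $r$.

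### 3.2 Phase II: Step Size Formulation

Fix a horizon $T$ and a tolerance $\delta\in(0,1]$. Let $\rho^2=(1+\delta)R^2+\Gamma^2/p$, and set
$$\eta=\min\Big\{\frac1{(1+\delta)L},\ \frac{\rho\sqrt\delta}{\sqrt{28}\,\sigma T^{3/2}}\Big\},\quad h=\min\Big\{p,\ \frac{\delta^2p^2}{28(1+\delta)L\eta}\Big\},\quad \gamma=\frac{28h\eta}{\delta p^2}.$$
The second entry for $\eta$ is omitted when $\sigma=0$. These choices ensure $\eta+\gamma\le1/L$. The mirror map is the gradient of
$$\Psi(\theta)=\min_{\theta'}\Big\{\frac{U(h\theta')}{h}+\frac{\|\theta-\theta'\|^2}{2(1+\delta)}\Big\}.\tag{1}$$

### 3.3 Phase III: Training under Freezing

Set $\theta_0=0$ and $x_1=z_0=\nabla\Psi(0)$. For $t=1,\dots,T$, run a masked step at $x_t$, obtain $\hat g_t$, and compute
$$
\begin{aligned}
&v_t=-\eta t\,\hat g_t,\quad \theta_t=\theta_{t-1}+v_t,\quad z_t=\nabla\Psi(\theta_t),\quad b_t=z_t-z_{t-1} &&\text{(mirror step)}\\
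&e_t=\nabla\Psi(\theta_t+v_t-b_t)-z_{t-1} &&\text{(look-ahead)}\\
&y_t=x_t+e_t/t-\gamma p\,\hat g_t &&\text{(descent)}\\
&x_{t+1}=(t\,y_t+2z_t)/(t+2) &&\text{(averaging).}
\end{aligned}
$$
The output is $y_T$.

The mirror step filters the masking noise, because $\Psi$ has curvature at most $h$ within each block. The small step $\gamma p\hat g_t$ pays for the noise that remains. The look-ahead reapplies the part $v_t-b_t$ of the update that the mirror step absorbed, which yields the optimal constant.

### 3.4 Time-to-Accuracy Analysis

**Iteration Complexity.** Our main result is the following.

**Theorem 3.3 (Convergence under Random Freezing).** Under Assumptions 2.1 and 2.2, MirrorFreeze with a $\Gamma$-potential satisfies
$$\mathbb E f(y_T)-\min_K f\ \le\ \frac L{T^2}\Big[(1+\delta)^2R^2+\frac{58\,\Gamma^2}{\delta^2p^2}\Big]+15\,\sigma\sqrt{\frac{R^2+\Gamma^2/p}{\delta T}} .$$

If $\sigma=0$ and $0<\Gamma\le pR$, the choice $\delta=(\Gamma/(pR))^{2/3}$ gives error at most $(1+61\delta)LR^2/T^2$. In the low-rank example, the optimal constant is therefore recovered once $p\gg\nu\sqrt{k/d}$.

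**Per-step Execution Time.** The masks do not depend on the loss, so they can follow the ratios of the TimelyFreeze LP. As in that work, we charge a step the makespan of its forward and backward actions. Let $\kappa$ be the expected makespan divided by $P^{\max}$.

**Time-to-Accuracy Trade-off.** Consider $\ell$ weight matrices of size $d\times d$, with single-entry blocks. Let $K_d$ consist of the updates of total norm at most $R$ in which every matrix has rank at most $k$ and entries at most $2R\sqrt{\ln d}/d$ in magnitude.

Let $T^{\rm frz}_\varepsilon$ and $T^{\rm base}_\varepsilon$ be the least numbers of steps in which *any* optimizer guarantees error $\varepsilon$ over $K_d$, with and without freezing.

**Corollary 3.4 (Optimal TTA Comparison).** Let $\sigma=0$. Fix $k,\ell\ge1$ and $n_\varepsilon=\sqrt{LR^2/\varepsilon}\ge2$. Fix freeze ratios whose average over the backward actions of each stage is at most $r_{\max}<1$, and draw masks independently across parameters and steps. For all sufficiently large $d$, both $T^{\rm frz}_\varepsilon$ and $T^{\rm base}_\varepsilon$ lie in
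$$\big[\,n_\varepsilon-2\ln(n_\varepsilon+1)-6,\ \ n_\varepsilon+1\,\big].$$
Consequently, as $d\to\infty$ and then $\varepsilon\to0$,
$$\mathrm{TTA}^{\rm frz}_\varepsilon/\mathrm{TTA}^{\rm base}_\varepsilon\longrightarrow\kappa .$$

In this regime, minimizing the step time also minimizes the time-to-accuracy. Letting $r_{\max}\to1$ in the LP gives the limit $P^{\min}/P^{\max}$.

## 4 Results and Discussion

### 4.1 Optimality of the Rate

**Theorem 4.1 (Noise-free Lower Bound).** Fix $L$, $p$ and $0<\Gamma\le R$, and let $\sigma=0$. For each $T$ there are a block partition and a set $K$ of radius at most $R$ with a $\Gamma$-potential such that, as $T\to\infty$,
$$\mathrm{Err}_T(K,p)\ge(1-o(1))\,\frac{L\max\{R^2,\ \Gamma^2/p^2\}}{T^2}.$$

**Theorem 4.2 (Stochastic Lower Bound).** For every compact $K\subset\mathbb R^N$, every block partition, and all $L,\sigma,p>0$,
$$\liminf_{T\to\infty}\sqrt T\,\mathrm{Err}_T(K,p)\ \ge\ \frac{\sigma\,\omega(K)}{4\sqrt{pN}} .$$

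Theorem 4.2 also implies that both stochastic terms of Theorem 3.3 are necessary up to constants (Appendix C.3).

### 4.2 When Almost Everything Can Be Frozen

**Corollary 4.3 (Characterization).** Use single-parameter blocks. Fix $R$ and $\nu$, and let $K_N\subset\mathbb R^N$ have radius at most $R$ and entries at most $\nu R/\sqrt N$ in magnitude. The following are equivalent.

1. There are keep ratios $p_N\to0$ and a constant $C$ such that $\mathrm{Err}_T(K_N,p_N)\le C(LR^2/T^2+\sigma R/\sqrt T)$ for all $N,T,L,\sigma$.
2. $\omega(K_N)=o(R\sqrt N)$.

**Corollary 4.4 (Low-rank Threshold).** Let $k$ divide $d$, and let $K$ consist of all $d\times d$ matrices of rank at most $k$ with entries at most $R/d$ in magnitude. With single-entry blocks and $\sigma>0$, we have $\limsup_T\sqrt T\,\mathrm{Err}_T(K,p)=O(\sigma R)$ if and only if $p=\Omega(k/d)$.

### 4.3 Generalization to Nonconvex Losses

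The same quantity controls nonconvex training if stationarity is measured along $K$. This criterion is weaker than a small gradient norm.

**Proposition 4.5.** Let $f$ be $L$-smooth with $f(x_1)-\inf f\le\Delta$, let Assumption 2.2 hold with $\sigma=0$, and let $K$ have radius at most $R$ and a $\Gamma$-potential. There is an optimizer with
$$\frac1T\sum_{t=1}^T\mathbb E\,s_K(-\nabla f(x_t))\le2\sqrt{\frac{L\Delta\,(R^2+\Gamma^2/p^2)}T}.$$

### 4.4 Limitations

Our guarantees concern an optimizer that knows $K$, and do not apply to masked AdamW. Each step evaluates $\nabla\Psi$ twice. This cost is independent of the batch size, and for low-rank sets it is that of a polynomial-size convex program, but our time model omits it. The constants are not optimized, and we report no experiments. Theorem 4.1 is a worst-case statement over sets. It does not show that $p\gtrsim\sqrt{k/d}$ is necessary for noise-free low-rank problems.

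## 5 Conclusion

We showed that, for smooth convex losses, the price of random freezing can be charged to the complexity of the update instead of its size. For simple and evenly spread updates, almost all weight gradients can be skipped at asymptotically no cost in the noise-free guarantee. Open directions include cheaper potentials and a noise-free lower bound for each individual set.

## References

- Abernethy, Lee, Sinha, Tewari. Online linear optimization via smoothing. COLT, 2014.
- Aghajanyan, Gupta, Zettlemoyer. Intrinsic dimensionality explains the effectiveness of language model fine-tuning. ACL, 2021.
- Allen-Zhu, Qu, Richtárik, Yuan. Even faster accelerated coordinate descent using non-uniform sampling. ICML, 2016.
- Chen et al. Synchronize only the immature parameters. IEEE TPDS, 2023.
- Cho, Han, Kim, Jung, Lee. TimelyFreeze: Adaptive parameter freezing mechanism for pipeline parallelism. arXiv:2602.05754, 2026.
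- Christiano. Online local learning via semidefinite programming. STOC, 2014.
- Drori. The exact information-based complexity of smooth convex minimization. J. Complexity, 2017.
- Drori, Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. Math. Program., 2014.
- Dvurechensky, Gorbunov, Gasnikov. An accelerated directional derivative method for smooth stochastic convex optimization. EJOR, 2021.
- Gruntkowska, Maziane, Qu, Richtárik. Drop-Muon: Update less, converge faster. arXiv:2510.02239, 2025.
- Hu et al. LoRA: Low-rank adaptation of large language models. ICLR, 2022.
- Kim, Fessler. Optimized first-order methods for smooth convex minimization. Math. Program., 2016.
- Linial, Mendelson, Schechtman, Shraibman. Complexity measures of sign matrices. Combinatorica, 2007.
- Liu, Agarwal, Venkataraman. AutoFreeze. arXiv:2102.01386, 2021.
- Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. SIAM J. Optim., 2012.
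- Park, Park, Ryu. Factor-√2 acceleration of accelerated gradient methods. Appl. Math. Optim., 2023.
- Qi, Wan, Huang, Lin. Zero bubble pipeline parallelism. arXiv:2401.10241, 2023.
- Qu, Richtárik. Coordinate descent with arbitrary sampling I. Optim. Methods Softw., 2016.
- Woodworth, Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

## A Potential Construction Rules

*Proof of Proposition 3.2.*

**(a), (b).** Take $U(\theta)=\|\Pi\theta\|^2/(2\mu)+\mu R^2/2$. It is at least $R\|\Pi\theta\|\ge s_K(\theta)$. For (a), use $\Pi=I$ and $\mu=1$.

**(c).** Take $U(\theta)=\beta^2\ln\sum_{u\in K}\exp(\langle\theta,u\rangle/\beta^2)$. Its Hessian is $\beta^{-2}$ times the covariance of a distribution on $K$. That covariance is at most $\beta^2$ along every single-block unit vector.

**(d).** Take $U(\theta)=\mathbb E\,s_K(\theta+\beta\zeta)$. Then $U\ge s_K$ by Jensen's inequality, and $U(0)=\beta\omega(K)$. For a single-block unit vector $v$, Gaussian integration by parts gives
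$$v^\top\nabla^2U(\theta)v=\beta^{-1}\mathbb E\big[\langle\nabla s_K(\theta+\beta\zeta),v\rangle\langle\zeta,v\rangle\big]\le1,$$
because $\nabla s_K\in K$ almost everywhere.

**(e).** Put $\tau=\sqrt k\,\beta$. We use the following consequence of John's theorem (Linial et al., 2007): a matrix of rank at most $k$ with entries bounded by $\beta$ factors as $AB^\top$, where all rows of $A$ and $B$ have squared norm at most $\tau$.

Hence each element of $K$ is the off-diagonal block $Z_{12}$ of a matrix in
$$\mathcal Z=\{Z\in\mathbb R^{(d_1+d_2)\times(d_1+d_2)}:\ Z\succeq0,\ Z_{ii}\le\tau\}.$$
Define
$$U(\theta)=\max_{Z\in\mathcal Z}\ \langle\theta,Z_{12}\rangle+4\tau^2\ln\det(I+Z/\tau).$$
Then $U\ge s_K$, and Hadamard's inequality gives $U(0)\le4\tau^2(d_1+d_2)\ln2\le3\tau^2(d_1+d_2)$. The maximizer $Z^*$ is unique, so $U$ is differentiable.

With $Y=Z+\tau I$, the second derivative of the objective in a symmetric direction $H$ is $-4\tau^2\|Y^{-1/2}HY^{-1/2}\|_F^2$. This is at most $-H_{ij}^2$ for every $i,j$, since
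$$|H_{ij}|\le\sqrt{Y_{ii}Y_{jj}}\ \|Y^{-1/2}HY^{-1/2}\|_F\quad\text{and}\quad Y_{ii}\le2\tau .$$
So the objective at $Z$ is at most $U(\theta)-\frac12(Z_{ij}-Z^*_{ij})^2$. Adding $s$ to the corresponding entry of $\theta$ therefore raises $U$ by at most $sZ^*_{ij}+s^2/2$.

**Products and sums.** For products, add the potentials. For a Minkowski sum, use $U(\alpha\theta)/\alpha+U'((1-\alpha)\theta)/(1-\alpha)$ with $\alpha=\Gamma/(\Gamma+\Gamma')$. ∎

## B Convergence Analysis

### B.1 Auxiliary Definitions

Fix $u\in K$ and write $\nabla_t=\nabla f(x_t)$. Define
$$a_t=\eta t,\qquad A_t=\sum_{i\le t}a_i=\frac{\eta t(t+1)}2,\qquad \lambda_t=\frac{t+1}{2t}\in[\tfrac12,1],$$
$$\bar v_t=-a_t\nabla_t,\qquad \xi_t=v_t-\bar v_t,\qquad m_t=p\hat g_t,\qquad c_t=e_t-b_t,\qquad b_{T+1}=0 .$$
Let $\mathbb E_t$ denote expectation given the history before step $t$. All iterates have finite second moments, since $\nabla f$ and $\nabla\Psi$ are Lipschitz.

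The conjugate of $\Psi$ is $\psi=U^*/h+\frac{1+\delta}2\|\cdot\|^2$. Define
$$D(w;\theta)=\psi(w)+\Psi(\theta)-\langle\theta,w\rangle,\qquad G(w;\theta)=D(w;\theta)-\tfrac12\|w-\nabla\Psi(\theta)\|^2 .$$
Since $\psi$ is $(1+\delta)$-strongly convex,
$$G\ge\tfrac\delta{1+\delta}D\ge\tfrac\delta2D\ge0.\tag{2}$$
For $z'=\nabla\Psi(\theta')$, expanding the definitions gives
$$\langle\theta'-\theta,\,w-z'\rangle=D(w;\theta)-D(w;\theta')-D(z';\theta).\tag{3}$$

Abbreviate $G_t=G(z_{t-1}+b_t;\theta_{t-1})$ and $G_t^+=G(z_t+c_t;\theta_t)$, so that $G_{T+1}=0$. Finally, let $Q_v(w)=\langle v,w\rangle-\frac12\|w\|^2$ and
$$S_t(v)=\langle v,u-z_{t-1}\rangle-(1-\lambda_t)Q_v(b_t)-\lambda_tQ_v(e_t)+\tfrac12\langle v-e_t,b_{t+1}\rangle .$$

### B.2 Lemmas

**Lemma B.1 (Loss Inequality).** On every run,
$$A_T\big(f(y_T)-f(u)\big)\le\sum_{t=1}^TS_t(\bar v_t)+\gamma\sum_{t=1}^TA_t\big(\tfrac12\|m_t\|^2-\langle\nabla_t,m_t\rangle\big).$$

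*Proof.* Convexity gives $A_1(f(x_1)-f(u))\le\langle\bar v_1,u-z_0\rangle$.

For $t<T$, put $d_t=\nabla_{t+1}-\nabla_t$. Smooth convex functions satisfy
$$f(x_t)\ge f(x_{t+1})+\langle\nabla_{t+1},x_t-x_{t+1}\rangle+\|d_t\|^2/(2L).$$
Multiply this by $A_t$, and add $a_{t+1}$ times $f(u)\ge f(x_{t+1})+\langle\nabla_{t+1},u-x_{t+1}\rangle$. Using $A_{t+1}x_{t+1}=A_ty_t+a_{t+1}z_t$ and $1/L\ge\eta+\gamma$, we get
$$
\begin{aligned}
A_{t+1}f(x_{t+1})-A_tf(x_t)-a_{t+1}f(u)\le{}&\langle\bar v_{t+1},u-z_t\rangle\\
&+A_t\Big[\frac{\langle\nabla_{t+1},e_t\rangle}t-\frac\eta2\|d_t\|^2\Big]\\
&+\gamma A_t\Big[-\langle\nabla_{t+1},m_t\rangle-\frac12\|d_t\|^2\Big].
\end{aligned}
$$
The last bracket is at most $\frac12\|m_t\|^2-\langle\nabla_t,m_t\rangle$. The middle line equals
$$-\frac12\langle\bar v_{t+1},e_t\rangle-\frac{t(t+1)}4\Big\|\frac{\bar v_{t+1}}{t+1}-\frac{\bar v_t}t\Big\|^2 .$$
Apply $-\|w\|^2\le\|q\|^2-2\langle w,q\rangle$ with $q=b_{t+1}/(t+1)-e_t/t$, and expand. Since $1-\lambda_{t+1}=t/(2(t+1))$, the middle line is at most
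$$-(1-\lambda_{t+1})Q_{\bar v_{t+1}}(b_{t+1})-\lambda_tQ_{\bar v_t}(e_t)+\tfrac12\langle\bar v_t-e_t,b_{t+1}\rangle .$$

For the last step, Cauchy–Schwarz gives $L\|y_T-x_T\|^2\le\|e_T/T\|^2/\eta+\gamma\|m_T\|^2$. By smoothness,
$$A_T\big(f(y_T)-f(x_T)\big)\le-\lambda_TQ_{\bar v_T}(e_T)+\gamma A_T\big(\tfrac12\|m_T\|^2-\langle\nabla_T,m_T\rangle\big).$$
Sum all these inequalities, using $\lambda_1=1$ and $b_{T+1}=0$. ∎

**Lemma B.2 (Look-ahead Inequality).** On every run,
$$\sum_{t=1}^TS_t(v_t)\le D(u;0)-\frac12\sum_{t=1}^T\big(G_{t+1}+G_t^+\big).$$

*Proof.* Identity (3) for the mirror step gives
$$\langle v_t,u-z_{t-1}\rangle=D(u;\theta_{t-1})-D(u;\theta_t)+Q_{v_t}(b_t)-G_t.\tag{4}$$

Next apply (3) with $\theta=\theta_t$, $\theta'=\theta_t+v_t-b_t$, $z'=z_t+c_t$ and $w=z_t+b$. Using $G(w;\theta')\ge0$, we obtain
$$\langle v_t-b_t,b-c_t\rangle\le G(z_t+b;\theta_t)-G_t^++\tfrac12\big(\|b\|^2-\|b-c_t\|^2-\|c_t\|^2\big).$$
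The last term equals $\langle c_t,b-c_t\rangle$. Writing $r_t=v_t-e_t$, this becomes
$$\langle r_t,b-c_t\rangle\le G(z_t+b;\theta_t)-G_t^+.\tag{5}$$

Taking $b=0$ shows that $\langle r_t,c_t\rangle\ge0$. Also $Q_{v_t}(b_t)-Q_{v_t}(e_t)=-\langle r_t,c_t\rangle-\frac12\|c_t\|^2$. Since $\lambda_t\ge\frac12$, inequality (5) with $b=b_{t+1}$ yields
$$\lambda_t\big[Q_{v_t}(b_t)-Q_{v_t}(e_t)\big]+\tfrac12\langle r_t,b_{t+1}\rangle\le\tfrac12\langle r_t,b_{t+1}-c_t\rangle\le\tfrac12\big(G_{t+1}-G_t^+\big).$$
Together with (4),
$$S_t(v_t)\le D(u;\theta_{t-1})-D(u;\theta_t)-G_t+\tfrac12G_{t+1}-\tfrac12G_t^+ .$$
Sum over $t$, and drop $-G_1$ and $-D(u;\theta_T)$. ∎

**Lemma B.3 (Noise Filtering).** Let $V_t=a_t^2\big[\sigma^2+\frac hp(\|\nabla_t\|^2+\sigma^2)\big]$. Then
$$\mathbb E_t\|m_t\|^2\le p(\|\nabla_t\|^2+\sigma^2),\qquad \mathbb E_t\langle\xi_t,z_t\rangle\le2V_t .$$
Moreover, for every real $\alpha$ and every square-integrable random vector $w$, which may depend on step $t$ and on later steps,
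$$\mathbb E_t\big[\alpha\langle\xi_t,w-z_t\rangle-D(w;\theta_t)\big]\le\tfrac12(1+|\alpha|)^2V_t.\tag{6}$$

*Proof.* Let $g$ be the average of the unmasked microbatch gradients. Given these gradients, the blocks of $\hat g_t-g$ are independent and centered. Their total variance is $\frac{1-p}p\|g\|^2$ for a shared mask, and $\frac{1-p}{pM^2}\sum_m\|g_m\|^2$ for independent masks. Both have expectation at most $\frac{1-p}p(\|\nabla_t\|^2+\sigma^2)$. This proves the first claim.

The function $\Psi$ is $1$-smooth. It is also $h$-smooth within each block, as one sees by shifting the minimizer $\theta'$ in (1) by the same single-block vector as $\theta$. Consider the convex function
$$\phi(s)=\mathbb E_t\Psi(\theta_{t-1}+\bar v_t+s\xi_t).$$
Average out the masking noise one block at a time using $h$-smoothness, and then the sampling noise using $1$-smoothness. With Jensen's inequality, this gives
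$$0\le\phi(s)-\phi(0)\le s^2V_t/2 .$$
Hence $0\le\phi'(1)\le\phi(2)-\phi(1)\le2V_t$. Since $\phi'(1)=\mathbb E_t\langle\xi_t,z_t\rangle$, the second claim follows.

By Fenchel's inequality, $\alpha\langle\xi_t,w\rangle-D(w;\theta_t)\le\Psi(\theta_t+\alpha\xi_t)-\Psi(\theta_t)$ for every $w$. So the left side of (6) is at most
$$\phi(1+\alpha)-\phi(1)-\alpha\phi'(1)\le\tfrac12(1+\alpha)^2V_t+2\max\{-\alpha,0\}V_t=\tfrac12(1+|\alpha|)^2V_t .\qquad∎$$

### B.3 Iteration Complexity under MirrorFreeze

*Proof of Theorem 3.3.* Since $S_t$ is affine,
$$S_t(\bar v_t)=S_t(v_t)+\langle\xi_t,z_t-u\rangle+\lambda_t\langle\xi_t,c_t\rangle-\tfrac12\langle\xi_t,b_{t+1}\rangle .$$
The first noise term has conditional mean at most $2V_t$. For the other two, use (2) and apply (6) with $\alpha=4\lambda_t/\delta$ and with $\alpha=-2/\delta$:
$$\mathbb E_t\big[\lambda_t\langle\xi_t,c_t\rangle-\tfrac12G_t^+\big]\le\frac{25V_t}{8\delta},\qquad \mathbb E_t\big[-\tfrac12\langle\xi_t,b_{t+1}\rangle-\tfrac12G_{t+1}\big]\le\frac{9V_t}{8\delta}.$$
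Lemma B.2 now gives
$$\mathbb E\sum_tS_t(\bar v_t)\le D(u;0)+\frac7\delta\sum_t\mathbb EV_t.\tag{7}$$

Since $A_t=\lambda_ta_t^2/\eta$, Lemma B.3 and the choice of $\gamma$ give
$$\gamma A_t\,\mathbb E_t\big[\tfrac12\|m_t\|^2-\langle\nabla_t,m_t\rangle\big]\le\frac{\gamma pA_t}2\big(\sigma^2-\|\nabla_t\|^2\big)\le\frac{7ha_t^2}{\delta p}\big(2\sigma^2-\|\nabla_t\|^2\big).$$
The gradient term here cancels the one in (7). By Lemma B.1 and $h\le p$,
$$A_T\,\mathbb E[f(y_T)-f(u)]\le D(u;0)+\frac{28\sigma^2}\delta\sum_ta_t^2 .$$

From $U\ge s_K$ we have $U^*(u)\le0$, and (1) gives $\Psi(0)\le U(0)/h$. Therefore
$$2D(u;0)\le(1+\delta)R^2+\frac{\Gamma^2}h\le\rho^2+\frac{28(1+\delta)L\eta\,\Gamma^2}{\delta^2p^2}.$$
Divide by $A_T\ge\eta T^2/2$, and use $\sum_ta_t^2\le\eta TA_T$:
$$\mathbb E[f(y_T)-f(u)]\le\frac{\rho^2}{\eta T^2}+\frac{28\sigma^2\eta T}\delta+\frac{28(1+\delta)L\Gamma^2}{\delta^2p^2T^2}.$$
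By the choice of $\eta$, the first two terms sum to at most $(1+\delta)L\rho^2/T^2+2\sqrt{28}\,\sigma\rho/\sqrt{\delta T}$. The theorem follows from $1+\delta\le2$ and $2\sqrt{56}<15$. ∎

### B.4 Nonconvex Losses

*Proof of Proposition 4.5.* Let $\xi$ have independent centered blocks. For every $s>0$,
$$\mathbb E\,s_K(\xi)\le\mathbb E\,U(s\xi)/s\le\Gamma^2/(2s)+s\,\mathbb E\|\xi\|^2/2,$$
so $\mathbb E\,s_K(\xi)\le\Gamma(\mathbb E\|\xi\|^2)^{1/2}$.

Let $u_t\in K$ minimize $\langle\hat g_t,\cdot\rangle$. Then $\langle\nabla_t,u_t\rangle\le-s_K(-\hat g_t)+s_K(\nabla_t-\hat g_t)$. By Jensen's inequality,
$$\mathbb E_t\langle\nabla_t,u_t\rangle\le-s_K(-\nabla_t)+\Gamma\|\nabla_t\|/\sqrt p .$$
For the update $x_{t+1}=x_t+\alpha u_t-p\hat g_t/(2L)$, smoothness gives
$$\mathbb E_tf(x_{t+1})\le f(x_t)-\alpha s_K(-\nabla_t)+L\alpha^2R^2+\frac{\alpha\Gamma\|\nabla_t\|}{\sqrt p}-\frac{p\|\nabla_t\|^2}{4L}.$$
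The last two terms sum to at most $L\alpha^2\Gamma^2/p^2$. Sum over $t$ and take $\alpha^2=\Delta/(LT(R^2+\Gamma^2/p^2))$. ∎

## C Lower Bounds and Time-to-Accuracy Comparison

### C.1 A Hard Instance

The next lemma is an asymptotic form of the bound of Drori (2017), proved for randomized algorithms. It uses random rotations as in Woodworth & Srebro (2016).

**Lemma C.1.** Fix an integer $q\ge1$. For large $d$ there is a random convex $L$-smooth function on $\mathbb R^d$, with a minimizer uniform on the sphere of radius $R$, that has the following property. Every randomized algorithm making fewer than $q$ queries for the value and the full gradient has suboptimality at least $LR^2/(q+2\ln q+4)^2$ with probability $1-O_q(1/d)$.

*Proof.* Let $o_1,\dots,o_q$ be a uniformly random orthonormal frame. Put $u=\sum_j(1+1/j)o_j$ and $\varrho=\|u\|$, so that $\varrho^2\le q+2\ln q+4$. Define
$$l_j(x)=\frac1j-\frac{\langle o_j,x\rangle}{j+1},\qquad H_i(x)=\max\{0,\ \|x\|-\varrho,\ l_1(x),\dots,l_i(x)\},$$
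$$f_i(x)=\min_{x'}\big\{H_i(x')+\tfrac12\|x-x'\|^2\big\}.$$
The function $f_q$ is convex, $1$-smooth and nonnegative, and $f_q(u)=0$.

Let $c=(q+1)^{-3}$. Call $x$ *$i$-blind* if either $\|x\|>2\varrho+3$, or $|\langle o_j,x\rangle|\le c$ for all $j\ge i$. We claim that at an $i$-blind point, $f_q$ and $f_i$ have the same value and gradient, and $f_q(x)\ge1/(i+1)$.

Let $x'$ attain the minimum defining $f_q(x)$. Then $x-x'\in\partial H_q(x')$, so $\|x-x'\|\le1$. There are two cases.

- If $\|x\|>2\varrho+3$, then $\|x'\|-\varrho>1+\|x'\|/2\ge l_j(x')$ for all $j$.
- Otherwise, the subgradient condition reads $(1+s)x'=x+\sum_j\pi_jo_j/(j+1)$ for some $s\ge0$ and $\pi_j\in[0,1]$. Hence $-c\le\langle o_j,x'\rangle\le c+1/(j+1)$ for $j\ge i$. It follows that
$$l_i(x')\ge\frac1{i+1}+\frac1{i(i+1)^2}-\frac c2>\frac1{i+1}+\frac c2,$$
whereas $l_j(x')\le\frac1{i+1}+\frac c2$ for $j>i$.

In both cases $H_q(x')\ge1/(i+1)$, and no piece $l_j$ with $j>i$ is active at $x'$. Thus $x'$ also attains the minimum defining $f_i(x)$, which proves the claim.

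Pad the algorithm to $q-1$ queries and regard its output as query $q$. Consider the run in which query $i$ is answered using $f_i$. There, query $i$ depends only on $o_1,\dots,o_{i-1}$ and the random seed. Given these, each $o_j$ with $j\ge i$ is uniform on the unit sphere of their orthogonal complement. By Markov's inequality and a union bound, every query $i$ is $i$-blind except with probability at most $q^2(2\varrho+3)^2/(c^2(d-q))$.

On that event, the run coincides with the run on $f_q$, and the output has value at least $1/(q+1)$. Rescaling to $L(R/\varrho)^2f_q(\varrho x/R)$ completes the proof. ∎

### C.2 Noise-free Lower Bound

*Proof of Theorem 4.1.* We give one set for each term and use whichever gives the larger bound. In both cases, $d$ is taken large compared with $T$.

Let $K^{(1)}$ be the ball of radius $\Gamma$ in a single block $\mathbb R^d$. It has a $\Gamma$-potential by Proposition 3.2(a). By Chebyshev's inequality, the block is kept in fewer than $q=\lceil pT+T^{2/3}\rceil$ steps with probability $1-o(1)$. Condition on the masks and apply Lemma C.1. The error is at least $(1-o(1))L\Gamma^2/(pT)^2$.

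Next take $n\ge R^2/\Gamma^2$ blocks, each a copy of $\mathbb R^d$, and let
$$K^{(2)}=\{(u,\dots,u)/\sqrt n:\ \|u\|\le R\}.$$
Proposition 3.2(b) applies with $\mu=1/n$. Compose the hard function with the map $x\mapsto n^{-1/2}\sum_jx^{(j)}$, where $x^{(j)}$ is block $j$. One full-gradient query simulates one masked step. Lemma C.1 with $q=T+1$ therefore gives error at least $(1-o(1))LR^2/T^2$. ∎

### C.3 Stochastic Lower Bound

*Proof of Theorem 4.2.* Draw $w\sim\mathcal N(0,\tau^2I)$ with $\tau^2=\sigma^2/(3pNT)$, and let
$$f(x)=-\langle w,x\rangle+\tfrac L2\operatorname{dist}(x,\operatorname{conv}K)^2 .$$
This loss is convex and $L$-smooth, and $\mathbb E\min_Kf=-\tau\omega(K)$. Let the averaged gradient have noise $\mathcal N(0,\sigma^2I/N)$.

The second term of $f$ is known. So a kept coordinate $j$ reveals exactly one noisy observation of $w_j$, wherever the query is made. If coordinate $j$ is kept $n_j$ times, then, given the masks, the posterior mean $\hat w$ has independent centered Gaussian coordinates with variances
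$$\tau^2\,\frac{n_j}{n_j+3pT}.$$
The fraction tends to $1/4$ in probability. By bounded convergence, $\mathbb E\,s_K(\hat w)/\tau\to\omega(K)/2$.

For any output $x$, the posterior mean of $f(x)$ is at least $-s_K(\hat w)-\|\hat w\|^2/(2L)$. Also $\mathbb E\|\hat w\|^2=O(1/T)$. The average error is therefore at least $\tau\omega(K)/2-o(T^{-1/2})$, and $2\sqrt3<4$. ∎

A ball of radius $r$ in $\mathbb R^d$ has width at least $r\sqrt{2d/\pi}$. For large $T$, the set $K^{(1)}$ thus forces error $\Omega(\sigma\Gamma/\sqrt{pT})$. The set $K^{(2)}$ forces $\Omega(\sigma R/\sqrt T)$, by the simulation in Appendix C.2 and the case $p=1$.

*Proof of Corollary 4.3.* If (2) holds, Proposition 3.2(d) gives $\Gamma_N^2/R^2\le2\nu\,\omega(K_N)/(R\sqrt N)\to0$. By (a), we may also assume $\Gamma_N\le R$. Apply Theorem 3.3 with $\delta=1$ and $p_N=\max\{\Gamma_N/R,1/N\}$.

If (1) holds, Theorem 4.2 gives $\omega(K_N)/(R\sqrt N)\le4C\sqrt{p_N}\to0$. ∎

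*Proof of Corollary 4.4.* Proposition 3.2(e) gives $\Gamma^2\le12R^2k/d$, so Theorem 3.3 proves sufficiency.

For necessity, split the rows into $k$ equal groups. The set $K$ contains every matrix with entries $\pm R/d$ whose rows agree within each group. Choosing each sign optimally gives
$$\omega(K)\ge\frac Rd\cdot kd\cdot\sqrt{\frac{2d}{\pi k}},\qquad\text{so}\qquad \frac{\omega(K)}{\sqrt N}\ge R\sqrt{\frac{2k}{\pi d}} .$$
Now apply Theorem 4.2. ∎

### C.4 Comparison with No-Freezing Baseline

*Proof of Corollary 3.4.* Put $p=1-r_{\max}$. Each stage has a microbatch whose keep probability is at least $p$. Since $\sigma=0$, that microbatch returns exact gradient entries. Discard further entries at random to make the probability exactly $p$. This simulates Assumption 2.2.

Proposition 3.2 gives $\Gamma^2\le48\,\ell kR^2(\ln d)/d\to0$. For small $\delta$ and large $d$, Theorem 3.3 shows that $\lfloor n_\varepsilon\rfloor+1$ steps suffice. An unfrozen optimizer can simulate a frozen one, so
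$$T^{\rm base}_\varepsilon\le T^{\rm frz}_\varepsilon\le n_\varepsilon+1 .$$

For the lower bound, embed $\mathbb R^d$ isometrically into the first layer by $u\mapsto\mathbf 1u^\top/\sqrt d$. Compose the function of Lemma C.1 with the adjoint of this embedding. The resulting loss has a rank-one minimizer of norm $R$.

The spherical tail bound $\Pr(|u_i|>sR)\le2e^{-ds^2/2}$, with $s=2\sqrt{(\ln d)/d}$, shows that this minimizer lies in $K_d$ with probability at least $1-2/d$. Hence, as $d\to\infty$, every optimizer with $T$ full-gradient steps has worst-case error at least
$$(1-o(1))\,\frac{LR^2}{(T+2\ln(T+1)+5)^2}.$$
If $T<n_\varepsilon-2\ln(n_\varepsilon+1)-6$, the denominator is less than $(n_\varepsilon-1)^2$, so the error exceeds $\varepsilon$ for large $d$. This proves the stated interval. Multiplying the two step counts by the step times $\kappa P^{\max}$ and $P^{\max}$ gives the limit $\kappa$. ∎
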